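\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cnd}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}\,}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\K}{\mathcal{K}}
\newcommand{\lo}{\underline{r}}
\newcommand{\up}{\overline{r}}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title[Atomic deconvolution with unbounded error densities]{Deconvolution for an atomic distribution with unbounded error densities: the possible rates of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $n$ independent copies of $X=Y+Z\in\R^d$ are observed. The signal $Y$ vanishes with an unknown probability $p$ and otherwise has an unknown density in a Sobolev ball of smoothness $\alpha>0.$ The independent error $Z$ has a known density, whose characteristic function has modulus of exact order $(1+|t|)^{-\beta},$ with the same upper bound on its derivatives up to order $d.$ For $d=1$ and $\beta>1,$ Gugushvili, van Es and Spreij obtained the minimax rate $n^{-(2\alpha+1)/(2\alpha+2\beta)}$ for the mean square error of estimating $p.$ We treat the range $\beta\le d,$ where the characteristic function is not integrable. For Gamma errors on the line with shape $\beta<1$ we prove that the minimax rate is the slower $n^{-(2\alpha+1)/(2\alpha+1+\beta)}.$ For $\beta\le d$ the rate is determined neither by $\beta$ nor by the modulus of the characteristic function, and we characterise, up to constants, all sequences that occur as minimax rates. For $\beta<d$ the powers $n^{-\varrho}$ among them are those with $\varrho<1$ and
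\[
\frac{2\alpha+d}{2\alpha+d+\beta}\le \varrho\le\frac{2\alpha+d}{2\alpha+2\beta}.
\]
We realise every possible rate by an error law whose characteristic function has modulus exactly $(1+|t|^2)^{-\beta/2}.$ Under these laws the usual kernel estimator does no better than the slowest possible rate.
\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Suppose that we observe independent copies $X_1,\ldots,X_n$ of a random vector $X=Y+Z$ in $\R^d.$ The signal $Y$ vanishes with probability $p,$ and given that it does not vanish it has a density $f.$ The error $Z$ is independent of $Y$ and has a known density $k.$ The density of $X$ is thus
\begin{equation}
\label{model}
q=pk+(1-p)f\ast k.
\end{equation}
Both $p$ and $f$ are unknown, and our main concern is the accuracy with which $p$ can be recovered. For $d=1$ this is deconvolution for an atomic distribution, a problem posed by \citet{ejs} and \citet{lee}. Depending on the application, $p$ is the failure rate of a measuring device, the probability that no deleterious mutation occurs in a given period, or the proportion of null effects in a sparse empirical Bayes model.

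Write $\phi_v(t)=\int e^{it\cdot x}v(x)dx$ for the Fourier transform of a function $v,$ and let $\phi_{emp}(t)=n^{-1}\sum_{j}e^{it\cdot X_j}.$ The standard estimator of $p$ is
\begin{equation}
\label{pnh}
p_{nh}=h^d\int\frac{\phi_{emp}(t)}{\phi_k(t)}u(ht)dt,
\end{equation}
where $h>0$ is a bandwidth and $u$ is a compactly supported function with integral one. \citet{ges} studied it for $d=1,$ densities $f$ of Sobolev smoothness $\alpha,$ and errors for which $|\phi_k(t)|$ decays like $|t|^{-\beta}.$ Their Theorem~1 bounds its mean square error by a multiple of
\begin{equation}
\label{gesrate}
n^{-(2\alpha+1)/(2\alpha+2\beta)},
\end{equation}
provided $\phi_k$ is integrable, which forces $\beta>1.$ Their Theorem~5 gives a lower bound of the order \eqref{gesrate} in the larger range $\beta>1/2,$ under a bound on $\phi_k'.$ The rate is therefore left open for $\beta\le1,$ and in particular for exponential errors, for $\chi^2$ errors with one degree of freedom, and for Gamma errors with shape below one. In dimension $d$ the corresponding range is $\beta\le d,$ which for every $d\ge2$ contains the multivariate Laplace law. One might guess from \eqref{gesrate} that integrability is only a technical requirement, and that the rate becomes parametric once $\beta$ drops below $1/2.$

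We show that both guesses are wrong. For Gamma errors with shape $\beta<1$ we raise the lower bound by a power of $n$ and show that the new bound is attained. The reason is that $q$ inherits the pole of $k.$ About $nh^{\beta}$ observations fall within distance $h$ of the pole, which suggests a variance of order $1/(nh^{\beta}),$ in place of the smaller $1/(nh^{2\beta-1})$ behind \eqref{gesrate}.

Our main result says that for $\beta\le d$ no formula in terms of $\alpha$ and $|\phi_k|$ can replace \eqref{gesrate}. The possible minimax rates fill a whole range, which we determine exactly, and all of them can be produced by changing only the phase of $\phi_k.$ The change of phase adds a faint and rapidly oscillating ripple to $k.$ The first term in \eqref{model} keeps the ripple, whereas convolution with $f$ nearly removes it. Its amplitude, and hence $p,$ can be measured by an estimator of the form
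\begin{equation}
\label{ptilde}
\widetilde p_{n}=\frac{\int \im[\phi_{emp}(t)]\,\omega(t)dt}{\int \im[\phi_k(t)]\,\omega(t)dt},
\end{equation}
where the weight $\omega$ oscillates in step with the phase. The numerator is then an average of uniformly bounded random variables, so the pole no longer inflates the variance. In this way \eqref{ptilde} can beat \eqref{pnh} by a power of $n.$

Let us place these results among earlier ones. In the classical problem with $p=0,$ the rates depend on an ordinary smooth error only through $\beta,$ under derivative conditions like ours, see \citet{fan}. For the atomic problem, \citet{lee2} proposed sieve estimators that handle boundaries, and \citet{costa} selected the bandwidths of the kernel estimators from the data. Linear functionals in the convolution model are treated by \citet{bc}, who assume that $\phi_k$ is integrable, and by \citet{pensky}, who works with bounded error densities. \citet{ms} consider singular error densities, but for estimation of a density in $L_1.$ To our knowledge the minimax rate for $p$ had not been determined for any unbounded error density.

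Several of our tools are classical. The order $h^\beta$ of the information near a pole is familiar from irregular location problems, see Chapter~VI of \citet{ih}. The regularity of the minimax risk as a function of $n$ comes from the theory of \citet{dl}, see also \citet{pw}. Our lower bounds are expressed through a $K$-functional, and the selection of frequencies in the main construction is Oskolkov's discretisation of a quasi-concave function; both belong to interpolation theory, see \citet{bk}. The use of a curved phase to obtain bounded functions with a flat spectrum goes back to Hardy and Littlewood, see Chapter~V of \citet{zygmund}.

Section~\ref{results} contains the statements and Section~\ref{proofs} their proofs. Auxiliary lemmas are collected in the Appendix.

\section{Results}
\label{results}

Put $\la t\ra=(1+|t|^2)^{1/2}.$ We make the following assumption on the error.

\begin{cnd}
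\label{noise}
The function $\phi_k$ is $d$ times continuously differentiable, and for some positive constants $\beta,c_0,c_1,$ all $t\in\R^d$ and all multi-indices $\gamma$ with $0\le|\gamma|\le d,$
\[
|\phi_k(t)|\ge c_0\la t\ra^{-\beta},\qquad |\partial^\gamma\phi_k(t)|\le c_1\la t\ra^{-\beta}.
\]
\end{cnd}

For $d=1$ these are the inequalities in Conditions 1 and 4 of \citet{ges}, without the integrability requirement. We also use their class of target densities.

\begin{cnd}
\label{fclass}
For fixed $\alpha>0$ and $K_\Sigma>0,$ the density $f$ lies in the set $\Sigma$ of probability densities on $\R^d$ with
\[
\|f\|_\Sigma^2:=\int|\phi_f(t)|^2(1+|t|^{2\alpha})dt\le K_\Sigma.
\]
\end{cnd}

The object of study is the minimax risk
\[
R_n(k)=\inf_{\hat p_n}\sup_{f\in\Sigma,\,p\in[0,1)}\ex[(\hat p_n-p)^2],
\]
where the infimum runs over all estimators based on $X_1,\ldots,X_n.$ These may depend on $k,\alpha$ and $K_\Sigma.$ In \eqref{pnh} we always assume that $u$ is real, even and supported on the unit ball, and that
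\begin{equation}
\label{u}
\int u(t)dt=1,\qquad |u(t)|\le U|t|^\alpha\quad\text{for some constant } U.
\end{equation}

\begin{rem}
For positive sequences, $a_n\lesssim b_n$ means that $a_n\le Cb_n$ for all $n\ge2$ and some constant $C,$ and $a_n\asymp b_n$ means that $a_n\lesssim b_n\lesssim a_n.$ The constants may depend on $k,$ $u$ and the fixed parameters. \qed
\end{rem}

Two sequences delimit the possible rates. They are
\[
\lo_n=n^{-(2\alpha+d)/(2\alpha+2\beta)},\qquad
\up_n=\begin{cases}
n^{-(2\alpha+d)/(2\alpha+d+\beta)}, & \text{if }\beta<d,\\
(n^{-1}\log n)^{(2\alpha+d)/(2\alpha+2d)}, & \text{if }\beta=d,\\
\lo_n, & \text{if }\beta>d.
\end{cases}
\]

\begin{thm}
\label{universal}
Under Condition \ref{noise},
\[
\lo_n\lesssim R_n(k)\lesssim\up_n\qquad\text{and}\qquad nR_n(k)\to\infty.
\]
The upper bound is attained by the estimator \eqref{pnh} with bandwidth $h_n=\up_n^{\,1/(2\alpha+d)}.$
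\end{thm}

In particular the parametric rate is out of reach, however small $\beta$ is.

\begin{rem}
For $d=1$ the upper bound with $\beta>1$ and the lower bound with $\beta>1/2$ are those of \citet{ges}. In their proof of the lower bound, nonnegativity of the alternative is deduced from a uniform bound on a perturbation of width $\delta\to0.$ That bound is of order $\delta^{\alpha-1/2},$ so the step needs $\alpha>1/2.$ Our argument covers all $\alpha>0$ under Condition \ref{noise}. \qed
\end{rem}

For $\beta\le d$ the two bounds differ. We first settle the standard examples. Let $k_0$ be the density with characteristic function
\[
\phi_0(t)=\la t\ra^{-\beta}.
\]
It is a normal variance mixture, known as the symmetric Gamma density or the Bessel kernel. For $d=1,$ the function $\phi_0$ is the modulus of the characteristic function $(1-it)^{-\beta}$ of the Gamma law with shape $\beta.$ Both laws satisfy Condition \ref{noise}.

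\begin{thm}
\label{gamma}
(i) If $d=1$ and $k$ is a Gamma density with shape $\beta<1,$ then $R_n(k)\asymp\up_n.$

(ii) If $0<\beta\le d,$ then $R_n(k_0)\asymp\up_n.$

(iii) If $d=1$ and $k$ is the standard exponential density, so that $\beta=1,$ then $R_n(k)\asymp\lo_n.$
\end{thm}

For instance, with $\alpha=1$ and Gamma errors of shape $3/4$ the minimax rate is $n^{-4/5},$ whereas \eqref{gesrate} equals $n^{-6/7}.$ For multivariate Laplace errors, that is, for $k_0$ with $\beta=2,$ the rate is $(n^{-1}\log n)^{(\alpha+1)/(\alpha+2)}$ if $d=2$ and $n^{-(2\alpha+d)/(2\alpha+d+2)}$ if $d\ge3.$

Parts (ii) and (iii) already show that the phase matters. For $d=\beta=1,$ the function $k_0$ is the density of a product of two independent standard normal variables. Its characteristic function has the same modulus as that of the exponential law, and yet the two rates differ by a power of $\log n.$ Our main theorem describes the full extent of this phenomenon.

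\begin{thm}
\label{main}
Let $\alpha>0$ and $0<\beta\le d.$ For a positive sequence $(r_n)_{n\ge2}$ the following statements are equivalent.

(a) There is a density $k$ satisfying Condition \ref{noise} with $R_n(k)\asymp r_n.$

(b) For every $\epsilon\in(0,1/2]$ there is a density $k$ satisfying Condition \ref{noise} with $R_n(k)\asymp r_n$ and
\begin{equation}
\label{close}
|\phi_k|=\phi_0,\qquad|\phi_k-\phi_0|\le\epsilon\phi_0,\qquad|k-k_0|\le\epsilon k_0.
\end{equation}

(c) We have $\lo_n\lesssim r_n\lesssim\up_n$ and $nr_n\to\infty,$ and for some constant $C$
\begin{equation}
\label{regular}
r_n\le Cr_m\quad\text{and}\quad mr_m\le Cnr_n\qquad\text{whenever } m\le n.
\end{equation}
\end{thm}

For $d/2<\beta\le d$ both $\lo_n$ and $\up_n$ satisfy (c). Hence the lower bound of \citet{ges} cannot be improved under Condition \ref{noise} alone, although it is not sharp for Gamma errors with shape below one. For $\beta\le d/2$ the rate can be as slow as $\up_n,$ but it can also be at most $L_n/n$ for any prescribed positive sequence $L_n\to\infty.$ Indeed, (c) is then satisfied by
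\[
r_n=n^{-1}\inf_{m\ge2}L_m\max\{1,(n/m)^{\beta/(2\alpha+d+\beta)}\}.
\]

\begin{rem}
The densities that we construct for (b) depend on $\alpha$ and on the target rate, and they are highly oscillatory. On the other hand, they have exponential tails, and all derivatives of their characteristic functions are $O(\la t\ra^{-\beta}).$ Moment assumptions, or further derivative bounds of the kind in Condition \ref{noise}, therefore do not narrow the range of rates. \qed
\end{rem}

The kernel estimator does not profit from the favourable error laws in Theorem \ref{main}.

\begin{thm}
\label{stuck}
Let $0<\beta\le d$ and let the density $k$ satisfy \eqref{close} with $\epsilon\le1/2.$ Then for every fixed $u$ as in \eqref{u} and every sequence of bandwidths $h=h(n)\to0,$
\[
\liminf_{n\to\infty}\ \up_n^{\,-1}\sup_{f\in\Sigma,\,p\in[0,1)}\ex[(p_{nh}-p)^2]>0.
\]
\end{thm}

Finally, the usual rate for estimation of $f$ is attained whatever the phase.

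\begin{thm}
\label{density}
Let Condition \ref{noise} hold and let $p^*<1$ be given. There is an estimator $\hat f_n$ with
\[
\sup_{f\in\Sigma,\,p\in[0,p^*]}\ex\left[\int(\hat f_n(x)-f(x))^2dx\right]\lesssim n^{-2\alpha/(2\alpha+2\beta+d)}.
\]
\end{thm}

For $d=1,$ $\alpha\ge1/2$ and $K_\Sigma$ large enough, Theorem 3(i) of \citet{ges} gives a lower bound of the same order. In that setting all the error laws in Theorem \ref{main} have the same minimax rate for $f,$ while their rates for $p$ differ.

\section{Proofs}
\label{proofs}

Put $s=\alpha+\beta$ and $w(x)=\la x\ra^{-2d}.$ The letters $c$ and $C$ denote positive constants that may change from line to line. We fix a smooth radial function $\zeta$ with $0\le\zeta\le1,$ which equals one for $|x|\le1$ and zero for $|x|\ge2.$ For $0<h\le1$ let
\[
\sigma^2(h)=\begin{cases}h^{-\beta}, &\text{if }\beta<d,\\ h^{-d}\log(2/h), &\text{if }\beta=d,\\ h^{d-2\beta}, &\text{if }\beta>d.\end{cases}
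\]
This function is decreasing, and the bandwidth in Theorem \ref{universal} satisfies
\begin{equation}
\label{balance}
h_n^{2\alpha+d}=\up_n\asymp\sigma^2(h_n)/n.
\end{equation}

All minimax lower bounds come from a single inequality. For a real function $v$ and $\nu\ge0$ define
\[
\|v\|_k^2=\int\frac{v(x)^2}{k(x)+w(x)}dx,\qquad
N_\nu(v)^2=\sum_{|\gamma|\le d}\int|\partial^\gamma\phi_v(t)|^2\la t\ra^{2\nu}dt,
\]
and let
\[
\K_n(v)=\inf_b\left\{N_s(b)+\sqrt n\,\|v-b\|_k\right\},
\]
with the infimum over real $b$ such that $N_s(b)<\infty.$ The functional $\K_n$ is subadditive. Lemma \ref{lower} of the Appendix states that under Condition \ref{noise}
\begin{equation}
\label{key}
1/R_n(k)\lesssim\K_n(k)^2.
\end{equation}
By Parseval's identity $N_0(v)^2$ is equivalent to $\int v^2/w,$ so that
\begin{equation}
\label{norms}
\|v\|_1+\|v\|_2+\|v\|_k\le CN_0(v).
\end{equation}
Choosing $b$ with $\phi_b(t)=\phi_v(t)\zeta(n^{-1/(2s)}t)$ and applying \eqref{norms} to $v-b,$ we obtain
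\begin{equation}
\label{split}
\K_n(v)^2\le C\sum_{|\gamma|\le d}\int|\partial^\gamma\phi_v(t)|^2\min\{\la t\ra^{2s},n\}dt.
\end{equation}

\begin{proof}[Proof of Theorem \ref{universal}]
We have $p_{nh}=n^{-1}\sum_j\psi_h(X_j)$ with the real function
\begin{equation}
\label{psi}
\psi_h(x)=h^d\int e^{it\cdot x}\frac{u(ht)}{\phi_k(t)}dt.
\end{equation}
By \eqref{u} and the Cauchy--Schwarz inequality,
\[
|\ex[p_{nh}]-p|=(1-p)h^d\left|\int\phi_f(t)u(ht)dt\right|\le Uh^{d+\alpha}\int_{|t|\le1/h}|\phi_f(t)||t|^\alpha dt\le Ch^{\alpha+d/2}.
\]
We bound the second moment in the frequency domain, as in Proposition 2.1 of \citet{bc}, but keep track of the range of integration. Since $|\phi_q|\le|\phi_k|,$
\begin{align*}
\ex[\psi_h(X)^2]&=h^{2d}\iint\frac{u(ht)u(ht')}{\phi_k(t)\phi_k(-t')}\phi_q(t-t')dtdt'\\
&\le Ch^{d-2\beta}\int_{|t|\le2/h}\la t\ra^{-\beta}dt\le C\sigma^2(h).
\end{align*}
The upper bound now follows from \eqref{balance}.

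Next, $\|k\|_k\le1,$ and smooth compactly supported functions are dense in the $L_2$-space of the locally finite measure $dx/(k+w).$ For each such function $b$ we have $\limsup_n\K_n(k)/\sqrt n\le\|k-b\|_k.$ Hence $\K_n(k)^2=o(n),$ and \eqref{key} shows that $R_n(k)>0$ and $nR_n(k)\to\infty.$ If $\beta\le d/2,$ then $\lo_n\le1/n$ and the lower bound follows. If $\beta>d/2,$ then \eqref{split} gives, with $T=n^{1/(2s)},$
\[
\K_n(k)^2\lesssim\int\la t\ra^{-2\beta}\min\{\la t\ra^{2s},n\}dt\lesssim T^{2\alpha+d}+nT^{d-2\beta}=2/\lo_n,
\]
and \eqref{key} again applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gamma}]
In case (iii) we have $q\le1.$ Parseval's identity then gives $\ex[\psi_h(X)^2]\le\|\psi_h\|_2^2\le C/h.$ With $h=n^{-1/(2\alpha+2)}$ the risk of $p_{nh}$ is $O(\lo_n),$ and Theorem \ref{universal} supplies the lower bound.

In cases (i) and (ii) it suffices, by Theorem \ref{universal} and \eqref{key}, to prove that
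\begin{equation}
\label{pole}
\K_n(k)^2\lesssim1/\up_n.
\end{equation}
In both cases $k$ is smooth away from the origin, it decays exponentially together with all its derivatives, and
\begin{equation}
\label{derivs}
|\partial^\gamma k(x)|\le C_\gamma|x|^{\beta-d-|\gamma|},\qquad0<|x|\le2,
\end{equation}
except when $\beta=d$ and $\gamma=0.$ This is clear for the Gamma density, and for $k_0$ it follows from Lemma \ref{bessel}.

We approximate $k$ by cutting off its pole. Let $\ell_j=0$ if $\beta<d,$ and let $\ell_j$ be the value of $k_0$ on the sphere $|x|=2^{-j}$ if $\beta=d.$ Define
\[
b_j(x)=k(x)-(k(x)-\ell_j)\zeta(2^jx),\qquad j\ge0.
\]
Then $b_0$ is a Schwartz function, and
\[
b_{j+1}(x)-b_j(x)=(k(x)-\ell_j)\left(\zeta(2^jx)-\zeta(2^{j+1}x)\right)+(\ell_{j+1}-\ell_j)\zeta(2^{j+1}x).
\]
For $\beta=d,$ integration of \eqref{derivs} along rays gives
\begin{equation}
\label{logdiff}
|k(x)-\ell_j|\le C\left|\log(2^j|x|)\right|,\qquad0<|x|\le2.
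\end{equation}
By \eqref{derivs} and \eqref{logdiff}, in all cases $b_{j+1}(x)-b_j(x)=2^{j(d-\beta)}\xi_j(2^jx),$ where $\xi_j$ is supported on $|x|\le2$ and its derivatives of each order are bounded uniformly in $j.$ By scaling,
\[
N_s(b_{j+1}-b_j)\le C2^{j(d-\beta)}2^{j(s-d/2)}=C2^{j(\alpha+d/2)}.
\]
For $h=2^{-J}$ we therefore have $N_s(b_J)\le Ch^{-\alpha-d/2}.$ If $\beta<d,$ then
\[
\|k-b_J\|_k^2\le\int_{|x|\le2h}k(x)dx\le Ch^\beta.
\]
If $\beta=d,$ then $k(x)\ge c\log(2/h)$ for $|x|\le2h$ by Lemma \ref{bessel}, and \eqref{logdiff} yields
\[
\|k-b_J\|_k^2\le\frac{C}{\log(2/h)}\int_{|x|\le2h}\log^2(|x|/h)dx\le\frac{Ch^d}{\log(2/h)}.
\]
Thus $\K_n(k)^2\le C(h^{-2\alpha-d}+n/\sigma^2(h)).$ Choosing $J$ with $h_n/2<h\le h_n$ and using \eqref{balance}, we arrive at \eqref{pole}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (b) implies (a). Statement (a) implies (c) by Theorem \ref{universal}, Lemma \ref{concave} and the fact that $R_n(k)$ is nonincreasing in $n.$ We prove in four steps that (c) implies (b).

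Fix a smooth, real, odd function $\eta\not\equiv0$ that is supported on $\{1\le|t|\le2\}$ and satisfies $|\eta|\le1.$ For $j\ge1$ put
\[
T_j=2^j,\qquad\omega_j(t)=T_j^{-d/2}\eta(t/T_j)\cos(|t|^2/T_j).
\]
At each $t$ at most one $\omega_j(t)$ is nonzero. Let $0<\lambda\le1$ and let $a_j\ge0$ be numbers such that
\begin{equation}
\label{coeff}
\sum_ja_j\le\lambda,\qquad\lambda_j:=a_jT_j^{\beta-d/2}\le\lambda\quad\text{for all }j.
\end{equation}
Define
\[
\theta^\sharp(t)=\sum_ja_jT_j^\beta\omega_j(t)=\sum_j\lambda_j\eta(t/T_j)\cos(|t|^2/T_j).
\]
This function is smooth, real and odd, it vanishes for $|t|\le2,$ and
\begin{equation}
\label{sharp}
|\theta^\sharp(t)|\le\lambda_j,\qquad|\partial^\gamma\theta^\sharp(t)|\le C_\gamma\lambda_j\qquad\text{for }T_j\le|t|\le2T_j.
\end{equation}

\emph{Step 1: construction of the error density.} In this step the constants depend neither on $\lambda$ nor on $(a_j).$ We would like to use $\theta^\sharp$ as the phase of $\phi_k.$ Since $k_0$ has exponential tails, a small correction is needed first.

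Let $\rho_j$ be the real, odd Schwartz function with $\phi_{\rho_j}=ia_jT_j^\beta\omega_j.$ The series $\sum_j\rho_j$ converges as a tempered distribution, and its Fourier transform is $i\theta^\sharp.$ By Lemma \ref{osc}(iii), for all $\gamma$ and $M,$
\[
|\partial^\gamma\rho_j(x)|\le C_{\gamma,M}\lambda T_j^{|\gamma|+d-M}|x|^{-M},\qquad|x|\ge5.
\]
Hence $(1-\zeta(x/5))\sum_j\rho_j(x)$ is a real, odd Schwartz function, each of whose seminorms is $O(\lambda).$ Its Fourier transform has the form $i\theta^\flat,$ where $\theta^\flat$ has the same properties. Put
\[
\theta=\theta^\sharp-\theta^\flat,\qquad\rho=\zeta(\cdot/5)\sum_j\rho_j.
\]
The distribution $\rho$ is real and supported on $|x|\le10,$ its Fourier transform is $i\theta,$ and $\|\partial^\gamma\theta\|_\infty\le C_\gamma\lambda$ for all $\gamma.$

For $l\ge1$ let $v_l=k_0\ast\rho^{\ast l}.$ This is a real tempered distribution with Fourier transform $\phi_0(i\theta)^l.$ We claim that it is a function and that
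\begin{equation}
\label{vl}
|v_l|\le(C\lambda)^lk_0,
\end{equation}
with $C$ independent of $l.$ To see this, write
\[
\phi_0(t)\theta^\sharp(t)^l=\sum_j\lambda_j^lT_j^{-\beta}\xi_{j,l}(t/T_j)\cos^l(|t|^2/T_j),\qquad
\xi_{j,l}(y)=\frac{\eta(y)^l}{(T_j^{-2}+|y|^2)^{\beta/2}}.
\]
The derivatives of $\xi_{j,l}$ up to order $d+1$ are bounded by $C^l,$ and $\cos^ly$ is a convex combination of the functions $e^{imy},$ $m\in\mathbb Z.$ By parts (i) and (ii) of Lemma \ref{osc}, the inverse Fourier transform of the $j$th term is bounded in absolute value by
\[
C^l\lambda_j^lT_j^{-\beta}\left(T_j^{d/2}+T_j^d\la T_jx\ra^{-d-1}\right)
\le C^l\lambda^{l-1}\left(a_j+\lambda T_j^{d-\beta}\la T_jx\ra^{-d-1}\right).
\]
Splitting the sum over $j$ at $T_j=1/|x|$ and using Lemma \ref{bessel}(i), we find that
\[
\sum_jT_j^{d-\beta}\la T_jx\ra^{-d-1}\le C(1+k_0(x)).
\]
Together with $\sum_ja_j\le\lambda$ and dominated convergence, this shows that the inverse Fourier transform of $\phi_0(\theta^\sharp)^l$ is a function bounded by $(C\lambda)^l(1+k_0).$ The remainder satisfies
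\[
\|\phi_0(\theta^l-(\theta^\sharp)^l)\|_1\le l(C\lambda)^{l-1}\|\theta^\flat\|_1,
\]
so its inverse Fourier transform is bounded by $(C\lambda)^l.$ Therefore $|v_l|\le(C\lambda)^l(1+k_0).$ For $|x|\le10l+2$ we have $k_0(x)\ge C^{-l}$ by Lemma \ref{bessel}(iii), and \eqref{vl} follows on this ball.

Now let $|x|>10l+2.$ The distribution $(\zeta k_0)\ast\rho^{\ast l}$ vanishes in this region, and $k_1=(1-\zeta)k_0$ is a Schwartz function. So $v_l(x)$ is the value of $\rho^{\ast l}$ on the test function
\[
\tau(y)=k_1(x-y)\zeta(y/(11l)).
\]
This function is supported on $|y|\le22l.$ By parts (ii) and (iii) of Lemma \ref{bessel}, its derivatives up to order $d$ are bounded by $C^lk_0(x).$ Hence
\[
|v_l(x)|\le\|\theta\|_\infty^l\|\phi_\tau\|_1\le C\|\theta\|_\infty^l\sum_{|\gamma|\le d}\|\partial^\gamma\tau\|_2\le(C\lambda)^lk_0(x),
\]
which completes the proof of \eqref{vl}.

Define $k=k_0+\sum_{l\ge1}v_l/l!.$ By \eqref{vl} the series converges in $L_1,$ and
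\[
|k-k_0|\le(e^{C\lambda}-1)k_0,\qquad\phi_k=\phi_0e^{i\theta}.
\]
We fix $\lambda=\lambda(\epsilon)$ so small that \eqref{close} holds. Then $k\ge k_0/2,$ and $\int k=1$ because $\theta(0)=0.$ Thus $k$ is a probability density. It satisfies Condition \ref{noise}, since all derivatives of $\theta$ are bounded.

\emph{Step 2: a lower bound on the risk.} Put $x_j=T_j^{2s}.$ As $\|\cdot\|_k\le\sqrt2\|\cdot\|_{k_0},$ inequality \eqref{pole} for $k_0$ shows that $\K_n(k_0)^2\lesssim1/\up_n$ also when $\K_n$ is formed with the present $k.$ The function $v=k-k_0$ has Fourier transform $\phi_0(e^{i\theta}-1),$ and so
\[
\sum_{|\gamma|\le d}|\partial^\gamma\phi_v|\le C\phi_0\sum_{|\gamma|\le d}\left(|\partial^\gamma\theta^\sharp|+|\partial^\gamma\theta^\flat|\right).
\]
We insert this into \eqref{split}. The Schwartz function $\theta^\flat$ contributes a bounded amount. By \eqref{sharp}, the contribution of $\theta^\sharp$ on the $j$th annulus is at most
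\[
C\lambda_j^2T_j^{d-2\beta}\min\{x_j,n\}=Ca_j^2\min\{x_j,n\}.
\]
Subadditivity of $\K_n$ and \eqref{key} give
\begin{equation}
\label{sumbound}
1/R_n(k)\lesssim1/\up_n+\sum_ja_j^2\min\{x_j,n\}.
\end{equation}

\emph{Step 3: an upper bound on the risk.} Consider the estimator \eqref{ptilde} with $\omega=\omega_j.$ Its numerator is the sample mean of the function $x\mapsto\int\sin(t\cdot x)\omega_j(t)dt.$ By Lemma \ref{osc}(i) this function is bounded uniformly in $j.$ The variance of the numerator is therefore at most $C/n.$ Its mean is
\[
pD_j+(1-p)\int\im[\phi_f\phi_k]\,\omega_j,\qquad\text{where }D_j=\int\phi_0\sin(\theta)\,\omega_j
\]
is the denominator in \eqref{ptilde}. Since $\|\omega_j\|_2\le C,$ the Cauchy--Schwarz inequality bounds the second term in absolute value by $CT_j^{-s},$ uniformly in $f\in\Sigma.$ Whenever $D_j\ne0$ it follows that
\begin{equation}
\label{Dj}
R_n(k)\le CD_j^{-2}\left(x_j^{-1}+n^{-1}\right).
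\end{equation}
On the support of $\omega_j$ we have $\theta^\sharp=a_jT_j^\beta\omega_j$ and $|\theta^\sharp|\le1,$ whence $\sin(\theta^\sharp)\omega_j\ge\frac12a_jT_j^\beta\omega_j^2.$ Furthermore $|\sin\theta-\sin\theta^\sharp|\le|\theta^\flat|,$ and
\[
\int\omega_j^2=\int\eta(y)^2\cos^2(T_j|y|^2)dy\to\frac12\int\eta^2>0.
\]
As $\theta^\flat$ is a Schwartz function, we get $D_j\ge ca_j-o(T_j^{-s})$ as $j\to\infty.$ Hence there is a $j_0$ such that $D_j\ge ca_j/2$ whenever $j\ge j_0$ and $a_j\ge T_j^{-s}.$ For these $j$ we use \eqref{Dj}. For all other $j$ the numbers $a_j^2x_j$ are bounded, and we use $R_n(k)\le1.$ Altogether
\begin{equation}
\label{maxbound}
\sup_ja_j^2\min\{x_j,n\}\lesssim1/R_n(k).
\end{equation}

\emph{Step 4: choice of the coefficients.} Let $(r_n)$ satisfy (c) and put
\[
\Phi(x)=\sup_{m\ge2}\frac{\min\{1,x/m\}}{r_m},\qquad x\ge1.
\]
By \eqref{regular} we have $\Phi(n)\asymp1/r_n.$ The function $\Phi$ is nondecreasing and $\Phi(x)/x$ is nonincreasing. The other requirements in (c) give
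\begin{equation}
\label{Phi}
\Phi(x)\to\infty,\qquad\Phi(x)/x\to0,\qquad\Phi(x)\le Cx^{(2\alpha+d)/(2s)}.
\end{equation}
Let $j_1=1.$ Given $j_i,$ write $y_i=x_{j_i}$ and let $j_{i+1}$ be the smallest $j>j_i$ for which both
\begin{equation}
\label{greedy}
\Phi(x_j)\ge4\Phi(y_i)\qquad\text{and}\qquad\Phi(x_j)/x_j\le\tfrac14\Phi(y_i)/y_i.
\end{equation}
Set $a_{j_i}=\kappa(\Phi(y_i)/y_i)^{1/2},$ and $a_j=0$ for all other $j.$ Then $\sum_ja_j\le2\kappa\Phi(1)^{1/2}$ by \eqref{greedy}, and $a_j\le C\kappa T_j^{d/2-\beta}$ by \eqref{Phi}. So \eqref{coeff} holds for a small enough $\kappa>0.$ Summing two geometric series, we find
\begin{equation}
\label{sumPhi}
\sum_ja_j^2\min\{x_j,n\}=\kappa^2\sum_{y_i\le n}\Phi(y_i)+\kappa^2n\sum_{y_i>n}\frac{\Phi(y_i)}{y_i}\le\frac83\kappa^2\Phi(n).
\end{equation}
For a converse, let $y_i\le n\le y_{i+1}.$ One of the inequalities \eqref{greedy} fails for $j=j_{i+1}-1,$ and for this $j$ we have $x_j=4^{-s}y_{i+1}.$ If the first one fails, then
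\[
\Phi(n)\le\Phi(y_{i+1})\le4^s\Phi(x_j)\le4^{s+1}\Phi(y_i).
\]
If the second one fails, then
\[
\Phi(n)/n\le\Phi(y_i)/y_i\le4\Phi(x_j)/x_j\le4^{s+1}\Phi(y_{i+1})/y_{i+1}.
\]
In either case $\sup_ja_j^2\min\{x_j,n\}\ge4^{-s-1}\kappa^2\Phi(n).$ This covers all but finitely many $n.$ We combine it with \eqref{sumbound}, \eqref{maxbound}, \eqref{sumPhi} and $1/\up_n\lesssim\Phi(n)$ to conclude that $1/R_n(k)\asymp\Phi(n)\asymp1/r_n.$
\end{proof}

\begin{proof}[Proof of Theorem \ref{stuck}]
We take $p=1/2$ throughout and begin with the variance. By \eqref{psi},
\[
\Psi_h(z):=h^\beta\psi_h(hz)=\int e^{iy\cdot z}u(y)(h^2+|y|^2)^{\beta/2}E_h(y)dy,\qquad E_h(y)=\frac{\phi_0(y/h)}{\phi_k(y/h)}.
\]
By \eqref{close}, the function $E_h$ has modulus one and real part at least $1/2.$ Every sequence $h\to0$ has a subsequence along which $E_h$ converges weakly in $L_2$ of the unit ball. The limit $E$ again has real part at least $1/2.$ Along this subsequence $\Psi_h$ converges pointwise and boundedly to the Fourier transform of the nonzero, compactly supported function $u(y)|y|^\beta E(y).$ That transform is analytic, so it cannot vanish identically on a ball. It follows that $\liminf_{h\to0}\int_{|z|\le1}\Psi_h(z)^2dz>0.$

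Since $q\ge k_0/4,$ Lemma \ref{bessel}(i) gives for small $h$
\[
\ex[\psi_h(X)^2]\ge\frac14h^{d-2\beta}\inf_{|x|\le h}k_0(x)\int_{|z|\le1}\Psi_h(z)^2dz\ge c\,\sigma^2(h).
\]
On the other hand $|\ex[\psi_h(X)]|\le\|u\|_1,$ while $\sigma^2(h)\to\infty.$ For small $h$ the variance of $p_{nh}$ is thus at least $c\,\sigma^2(h)/n,$ for every $f.$

The bias equals $B_h(f)=\frac12\int\phi_f(y/h)u(y)dy.$ Let $f_*$ be a density with $\|f_*\|_\Sigma\le\sqrt{K_\Sigma}/2,$ as in the proof of Lemma \ref{lower}. By the Riemann--Lebesgue lemma, $B_h(f_*)\to0$ as $h\to0.$ Fix $\tau>0$ so small that $\int e^{-\tau^2|y|^2/2}u(y)dy\ge1/2,$ and let $\varphi_h$ be the $N(0,\tau^2h^2I)$ density. Then $B_h(\varphi_h)\ge1/4$ and $\|\varphi_h\|_\Sigma\le Ch^{-\alpha-d/2}.$ With $\delta=\kappa h^{\alpha+d/2}$ and a small constant $\kappa>0,$ the density $f=(1-\delta)f_*+\delta\varphi_h$ belongs to $\Sigma.$ For small $h$ we have $B_h(f)-B_h(f_*)\ge\delta/8,$ so one of these two biases is at least $\delta/16$ in absolute value.

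For small $h$ the maximal risk is therefore at least $c(h^{2\alpha+d}+\sigma^2(h)/n).$ By \eqref{balance}, the first term is at least $\up_n$ if $h\ge h_n,$ and the second is at least $c\,\up_n$ if $h\le h_n.$
\end{proof}

\begin{proof}[Proof of Theorem \ref{density}]
Let $\hat p$ be the projection of $p_{nh_n}$ onto $[0,p^*]$ and let $T=n^{1/(2\alpha+2\beta+d)}.$ Define $\hat f_n$ by
\[
\phi_{\hat f_n}(t)=\frac{\phi_{emp}(t)/\phi_k(t)-\hat p}{1-\hat p}\,1_{[|t|\le T]}.
\]
For $|t|\le T$ we have
\[
(1-\hat p)(\phi_{\hat f_n}-\phi_f)=\frac{\phi_{emp}-\phi_q}{\phi_k}+(p-\hat p)(1-\phi_f).
\]
Here $1-\hat p\ge1-p^*$ and $\ex[|\phi_{emp}(t)-\phi_q(t)|^2]\le1/n.$ By Parseval's identity and Theorem \ref{universal}, the mean integrated square error is at most $C(T^{-2\alpha}+T^{2\beta+d}/n+T^d\up_n).$ Since $\up_n\lesssim T^{-2\alpha-d},$ all three terms are $O(T^{-2\alpha}).$
\end{proof}

\appendix
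\section*{Appendix A}

We use the following standard form of the two-point bound. Let $q_0$ and $q_1$ be the densities \eqref{model} for two pairs $(p_0,f_0)$ and $(p_1,f_1)$ in $[0,1)\times\Sigma,$ and let $\chi^2(q_1,q_0)=\int(q_1-q_0)^2/q_0.$ Then
\begin{equation}
\label{twopoint}
\chi^2(q_1,q_0)\le1/n\quad\text{implies}\quad|p_1-p_0|\le(1+\sqrt e)\sqrt{R_n(k)}.
\end{equation}
Indeed, for any estimator $\hat p$ we have $|p_1-p_0|\le\mathbb E_1|\hat p-p_1|+\mathbb E_1|\hat p-p_0|.$ By the Cauchy--Schwarz inequality, the last term is at most $(1+\chi^2(q_1,q_0))^{n/2}(\mathbb E_0[(\hat p-p_0)^2])^{1/2}.$

\begin{lem}
\label{lower}
Under Condition \ref{noise} there is a constant $C$ such that for all $n\ge1$ and all real $b$ with $N_s(b)<\infty,$
\[
1/R_n(k)\le C\left(N_s(b)^2+n\|k-b\|_k^2\right).
\]
\end{lem}

\begin{proof}
The Cauchy--Schwarz inequality gives $|1-\int b|\le C\|k-b\|_k.$ If we add to $b$ the standard normal density multiplied by $1-\int b,$ the right-hand side therefore grows by at most a constant factor. So we may assume that $\int b=1.$ Write $N=N_s(b).$

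Define real functions $g$ and $z$ by
\[
\phi_g=\phi_b/\phi_k,\qquad\phi_z(t)=\la t\ra^\alpha\phi_g(t).
\]
By Condition \ref{noise}, the derivatives of $\la t\ra^\alpha/\phi_k(t)$ up to order $d$ are $O(\la t\ra^s).$ Hence $N_0(z)\le CN,$ and $\|z\|_1+\|z\|_2\le CN$ by \eqref{norms}. Let $G_\alpha$ be the probability density with characteristic function $\la t\ra^{-\alpha},$ so that $g=G_\alpha\ast z.$ Following a standard device of potential theory, see \citet{ah}, we majorise $|g|$ by $\bar g=G_\alpha\ast|z|.$ Then
\[
1=\int g\le\int\bar g=\|z\|_1\le CN,\qquad\|g\|_\Sigma+\|\bar g\|_\Sigma\le C\|z\|_2\le CN.
\]

Let $f_*(x)=A^{-d}w(x/A)/\int w,$ with $A$ so large that $\|f_*\|_\Sigma\le\sqrt{K_\Sigma}/2.$ As $k$ gives positive mass to some ball, we have $f_*\ast k\ge cw.$ Put $\delta=\kappa(N^2+n\|k-b\|_k^2)^{-1/2}$ and
\begin{align*}
p_0&=\tfrac12, & f_0&=\left(1-2\delta\textstyle\int\bar g\right)f_*+2\delta\bar g,\\
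p_1&=\tfrac12-\delta, & f_1&=(f_0+2\delta g)/(1+2\delta).
\end{align*}
Note that $\delta N\le\kappa.$ For a small enough $\kappa>0,$ which depends neither on $n$ nor on $b,$ we therefore have $\delta\le\delta\int\bar g\le1/4,$ and both $f_0$ and $f_1$ are probability densities in $\Sigma.$ The corresponding densities of $X$ satisfy
\[
q_1-q_0=\delta(b-k),\qquad q_0\ge\tfrac12k+\tfrac14f_*\ast k\ge c(k+w).
\]
Hence $\chi^2(q_1,q_0)\le C\delta^2\|k-b\|_k^2\le C\kappa^2/n.$ For small $\kappa$ this is at most $1/n,$ and \eqref{twopoint} gives $\delta^2\le9R_n(k).$
\end{proof}

The next lemma is a consequence of the description of the minimax risk by a modulus of continuity in \citet{dl} and \citet{pw}. Those papers assume a H\"older-type modulus and compactness, respectively, so we include a direct proof. It relies on the following theorem from Section 16.4 of \citet{lecam}. Write $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2.$ If two convex sets of densities satisfy $H^2(q,q')\ge a$ for all $q$ in the first and all $q'$ in the second, then there is a test between them, based on $m$ independent observations, whose error probabilities are at most $2e^{-ma/2}.$ We combine such tests as in \citet{birge}.

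\begin{lem}
\label{concave}
Under Condition \ref{noise} we have $mR_m(k)\le CnR_n(k)$ for all $m\le n,$ with an absolute constant $C.$
\end{lem}

\begin{proof}
Write $R_n=R_n(k),$ which is positive by Lemma \ref{lower}. Since $\Sigma$ is convex, the densities \eqref{model} form a convex set, on which $p$ is an affine functional. Let $q$ and $q'$ be two of them, with $\Delta=|p-p'|\ge6\sqrt{R_n}.$ Put
\[
\mu=6\sqrt{R_n}/\Delta,\qquad q_0=(q+q')/2,\qquad q_1=q_0+\mu(q-q_0).
\]
The values of $p$ at $q_0$ and $q_1$ differ by $3\sqrt{R_n}.$ As $3>1+\sqrt e,$ it follows from \eqref{twopoint} that
\[
\frac1n<\chi^2(q_1,q_0)=\mu^2\int\frac{(q-q')^2}{2(q+q')}\le\mu^2H^2(q,q').
\]
Thus $H^2(q,q')\ge\Delta^2/(36nR_n).$

Let $\tau=6\sqrt{nR_n/m}$ and consider the integers in $[0,1/\tau).$ For two of them, $i<j,$ the sets $\{q:p\le(i+1)\tau\}$ and $\{q:p\ge j\tau\}$ are convex, and by the above $H^2\ge(j-i-1)^2/m$ between them. So there is a test based on $m$ observations, with error probabilities at most $2e^{-(j-i-1)^2/2},$ that prefers either $i$ (the first set) or $j$ (the second).

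Let $D(i)$ be the largest value of $|i-j|$ over those $j$ that are preferred to $i,$ and zero if there are none. Let $\hat\imath$ minimise $D.$ If $i\tau\le p<(i+1)\tau,$ then $|\hat\imath-i|\le\max\{D(i),D(\hat\imath)\}=D(i),$ and
\[
\ex[D(i)^2]\le4\sum_{l\ge1}l^2e^{-(l-1)^2/2}<\infty.
\]
The estimator $\hat\imath\tau$ therefore has maximal risk at most $C\tau^2,$ which proves the claim.
\end{proof}

\begin{lem}
\label{bessel}
Let $0<\beta\le d.$ The density $k_0$ is radial and smooth away from the origin, and it has the following properties.

(i) For $0<|x|\le2,$ the value $k_0(x)$ lies between two positive multiples of $|x|^{\beta-d}$ if $\beta<d,$ and of $\log(4/|x|)$ if $\beta=d.$ Moreover, $|\partial^\gamma k_0(x)|\le C_\gamma|x|^{\beta-d-|\gamma|}$ there for $|\gamma|\ge1.$

(ii) For $|x|\ge1$ we have $k_0(x)\le Ce^{-|x|}$ and $|\partial^\gamma k_0(x)|\le C_\gamma k_0(x).$

(iii) For $|x'|\ge1$ and $x\ne0$ we have $k_0(x')\le e^{C|x-x'|}k_0(x).$
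\end{lem}

\begin{proof}
The classical formula for the Bessel kernel, see \citet{as}, states that $k_0(x)=G(|x|)$ with
\[
G(r)=c\int_1^\infty e^{-ry}(y^2-1)^{(d-\beta-1)/2}dy.
\]
The quantity $|G^{(l)}(r)|$ is given by the same integral with an extra factor $y^l.$ The integrand is integrable at $y=1,$ and for $y\ge2$ it is of exact order $y^{l+d-\beta-1}e^{-ry}.$ On $(0,2]$ the function $|G^{(l)}(r)|$ is therefore of exact order $r^{\beta-d-l},$ unless $l=0$ and $\beta=d,$ when it is of exact order $\log(4/r).$ With the chain rule this gives (i).

The ratio $|G^{(l)}(r)|/G(r)$ is the mean of $y^l$ under a law tilted by $e^{-ry},$ so it is nonincreasing in $r.$ The function $e^rG(r)$ is nonincreasing too. This gives (ii). Finally, (iii) holds because $G$ is decreasing and $(\log G)'$ is bounded on $[1,\infty).$
\end{proof}

\begin{lem}
\label{osc}
Let $\xi$ be a smooth function supported on $\{1\le|y|\le2\},$ and let $L$ bound $\xi$ and its derivatives up to order $d+1.$ For $T\ge1$ and $m\in\mathbb Z$ put
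\[
I(x)=\int e^{-it\cdot x+im|t|^2/T}\xi(t/T)dt.
\]
The following bounds hold, with $C$ depending only on $d.$

(i) If $m\ne0,$ then $|I(x)|\le CLT^{d/2}.$

(ii) If $m=0,$ then $|I(x)|\le CLT^d\la Tx\ra^{-d-1}.$

(iii) If $m=\pm1$ and $|x|\ge5,$ then $|I(x)|\le C_{\xi,M}T^{d-M}|x|^{-M}$ for every positive integer $M.$
\end{lem}

\begin{proof}
Integration by parts gives $|\phi_\xi(x)|\le CL\la x\ra^{-d-1}.$ For $m=0$ we have $I(x)=T^d\phi_\xi(-Tx),$ and (ii) follows.

For $m\ne0$ the Fourier transform of $e^{im|t|^2/T}$ is a function of constant modulus $(\pi T/|m|)^{d/2}.$ The function $I$ is $(2\pi)^{-d}$ times its convolution with $T^d\phi_\xi(-Tx),$ and the latter has $L_1$-norm at most $CL.$ This proves (i).

For (iii) write
\[
I(x)=T^d\int e^{iT|x|S(y)}\xi(y)dy,\qquad S(y)=(m|y|^2-x\cdot y)/|x|.
\]
On the support of $\xi$ we have $|\nabla S|\ge1-4/|x|\ge1/5,$ and all derivatives of $S$ are bounded there uniformly in $x.$ Integrating by parts $M$ times gives the bound.
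\end{proof}

\end{document}
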